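# Optimal rounding of the meta-converse for quantum channel interconversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well entanglement can imitate non-signaling correlations when one finite-dimensional quantum channel is simulated by a single use of another. If non-signaling assistance achieves fidelity $F$, we show that entanglement achieves fidelity at least $F/(17\log^2(16/F))$. The same bound holds for the success probability in diamond distance. Both bounds are optimal up to a constant factor, so no constant approximation ratio exists.

When a few additional noiseless bits are allowed, we find the exact guarantee for the fidelity. Write $F=(1+\lambda/2)^2\mathrm e^{-\lambda}$ with $\lambda\ge0$. Then $\log t+O(\log(2+\lambda))$ additional bits give fidelity $(1-1/t)\,\mathrm e^{-\lambda}/4$, and no channel-independent number of bits guarantees more than $\mathrm e^{-\lambda}/4$. In particular, for perfect non-signaling simulations the optimal guarantee is $1/4$. The extremal examples use a classical-quantum resource and a target with quantum input.

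## 1 Introduction

### 1.1 Motivation

Oufkir, Fawzi and Berta [1] showed that the non-signaling meta-converse for simulating a classical or classical-quantum channel can be rounded with ratio $1-\mathrm e^{-1}$. With $O(\ln\ln t)$ additional bits, the ratio becomes $1-t^{-1}$. Barman and Fawzi [2] had obtained the same constant for classical channel coding, and quantum versions of their result are studied in [3, 4]. More recent work compares coding and simulation for fully quantum channels [5], rounds simulation of tensor powers with polynomial loss [6], and rounds state splitting within a constant [7].

In all these problems either the resource or the target is noiseless. However, the appendix of [1] derives its meta-converse from a more general program [8], in which an arbitrary channel $\mathcal N$ is used to simulate an arbitrary channel $\mathcal W$. This program has been used to find strong converse exponents [9] and second-order rates [10] for channel interconversion. We are not aware of a one-shot comparison of its value with the entanglement-assisted value for general quantum channels.

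Here we make this comparison. A noisy resource can support different rates with different amplitudes, and a noisy target can demand different rates with different amplitudes. A non-signaling box can match all these rates coherently. In the worst case, an entanglement-assisted protocol does no better than committing to one of them.

### 1.2 Overview of results

For $F\in(0,1]$, let $\lambda=\lambda(F)\ge0$ solve $F=(1+\lambda/2)^2\mathrm e^{-\lambda}$, and put
$$g(F)=\frac{\mathrm e^{-\lambda}}4=\frac{F}{(2+\lambda)^2}.$$
We have $g(1)=1/4$ and $\ln(1/F)\le\lambda\le2\ln(4/F)$. Below, $F$ is the optimal non-signaling fidelity for simulating $\mathcal W$ with one use of $\mathcal N$.

- We prove a meta-inequality between non-signaling and entanglement-assisted channels, for every $\mathcal N$ (Proposition 3.3). Without additional communication, it gives fidelity $F/(17\log^2(16/F))$ and the same bound in diamond distance (Corollary 3.4). These bounds do not depend on any dimension.

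- With an additional noiseless classical channel of size $M$, entanglement achieves fidelity at least
$$\frac{g(F)}{1+8(1+2\lambda)^2/M}$$
(Corollary 3.5).

- The function $g$ is optimal. For all $F$, $M$ and $\varepsilon>0$, there is a pair of channels with non-signaling fidelity at least $F$ whose entanglement-assisted fidelity is at most $g(F)+\varepsilon$, even with $M$ additional messages (Corollary 4.2).

- Consequently, neither rounding statement of [1] extends to noisy quantum resources. The ratio of success probabilities can be arbitrarily small. Moreover, a perfect non-signaling simulation can leave entanglement with success probability arbitrarily close to $1/4$ or below, after any fixed number of additional bits.

The rounding builds on position-based coding [11] and the convex-split protocol [12]. Proposition 3.3(a) uses the telescoping argument that relates the $K$- and $J$-methods of real interpolation [13]. The constant $1/4$ requires a finer decomposition.

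### 1.3 Notation

All systems are finite-dimensional, and $\log$ is in base two. The Choi matrix of $\mathcal M_{A\to B}$ is $J_{\mathcal M}=(\mathrm{id}\otimes\mathcal M)(|\Gamma\rangle\langle\Gamma|)$, where $|\Gamma\rangle=\sum_i|i\rangle_{A'}|i\rangle_A$. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. The fidelity of two channels is its minimum over all inputs, including a reference system. The diamond distance is normalized to lie in $[0,1]$.

For operators $u,v:E\to A'B$, we write $\langle u,v\rangle_A=\mathrm{Tr}_B[uv^\dagger]$ and
$$\|u\|_0^2=\|\langle u,u\rangle_A\|_\infty,\qquad \|u\|_1^2=\min\{\mathrm{Tr}[V]:uu^\dagger\preccurlyeq\mathbb I_{A'}\otimes V_B\}.$$
From now on the trace norm is written $\|\cdot\|_{S_1}$. Both $\|\cdot\|_0$ and $\|\cdot\|_1$ are norms. The triangle inequality follows from
$$(u+v)(u+v)^\dagger\preccurlyeq uu^\dagger/t+vv^\dagger/(1-t),\qquad 0<t<1.$$
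For $X$ acting on $A'$, we have $\|Xu\|_1\le\|X\|_\infty\|u\|_1$.

## 2 Simulation with a noisy resource

### 2.1 Entanglement assistance

Let $\mathcal N_{A_o\to B_i}$ be the resource and $\mathcal W_{A\to B}$ the target. In an entanglement-assisted (EA) strategy with $M$ additional messages, Alice and Bob share an arbitrary state. Alice maps $A$ and her share to $A_o$ and a classical message $m\in[M]$. Bob maps $B_i$, $m$ and his share to $B$. The case $M=1$ means no additional communication. The set of channels $\widetilde{\mathcal W}$ obtained in this way is convex. We define
$$F^{\rm EA}(\mathcal N,\mathcal W,M)=\sup F(\widetilde{\mathcal W},\mathcal W),\qquad \mathrm{Success}^{\rm EA}(\mathcal N,\mathcal W,M)=\sup\big(1-\|\widetilde{\mathcal W}-\mathcal W\|_\diamond\big).$$

### 2.2 Non-signaling assistance

A non-signaling (NS) strategy is a channel $\Pi:AB_i\to A_oB$ whose output on $A_o$ does not depend on $B_i$, and whose output on $B$ does not depend on $A$. Connecting $A_o$ to $B_i$ through $\mathcal N$ gives a channel $\Pi\circ\mathcal N$. Maximizing over $\Pi$ defines $F^{\rm NS}(\mathcal N,\mathcal W)$ and $\mathrm{Success}^{\rm NS}(\mathcal N,\mathcal W)$. These upper bound the EA values with $M=1$.

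The map $\mathcal N\mapsto\Pi\circ\mathcal N$ is linear. It preserves completely positive maps, channels, and channels with constant output. Our question is the following.

> *How much of the non-signaling value can entanglement recover when both channels are noisy?*

## 3 Rounding

### 3.1 Rounding at a single rate

We use one measurement for both coding and simulation. For a state $\sigma$ on $P$ and copies $P_1,\dots,P_n$ of $P$, put $\mathbb E_i[X]=\mathrm{Tr}_{P_i}[\sigma_{P_i}X]$. Let $\mathbb E_{\ne j}$ be the composition of all $\mathbb E_i$ with $i\ne j$.

**Lemma 3.1.** *Let $0\preccurlyeq T_{SP}\preccurlyeq\mathbb I$ satisfy $\mathrm{Tr}_P[\sigma T]\preccurlyeq\beta\mathbb I_S$. Then there is a POVM $\{E_j\}_{j\in[n]}$ on $SP_1\cdots P_n$ such that*
$$\mathbb E_{\ne j}[E_j]\succcurlyeq\frac{T_{SP_j}}{1+n\beta}\qquad\forall j.$$

The proof uses sequential weak measurements and is given in Appendix A.

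For $a\in(0,1)$, define
$$\mu(a)=\min\big\{\mathrm{Tr}[V]:\ J_{\mathcal N}\preccurlyeq X+\mathbb I\otimes V,\ \ X,V\succcurlyeq0,\ \ \mathrm{Tr}_{B_i}[X]\preccurlyeq a\mathbb I\big\}.$$
This function is non-increasing, and $\mu(a)\ge1-a>0$.

**Lemma 3.2.** *Let $vv^\dagger$ be the Choi matrix of $\Pi\circ\mathcal N$ for an NS strategy $\Pi$, and let $a\in(0,1)$.*

*(i) We can write $v=e+y$ with $\|e\|_0^2\le a$ and $\|y\|_1^2\le\mu(a)$.*

*(ii) Suppose $\|u\|_0^2\le c_0a$ and $\|u\|_1^2\le c_1\mu(a)$, with $c_0,c_1>0$. Then some EA strategy with $M$ additional messages has a Choi matrix $J^{\rm EA}$ satisfying*
$$uu^\dagger\preccurlyeq(c_0+2c_1/M)\,J^{\rm EA}.$$

*Proof.* (i) Take optimal $X$ and $V$, and complete $X/a$ to the Choi matrix of a channel. Applying $\Pi$ gives
$$vv^\dagger\preccurlyeq aJ_{\mathcal E}+\mu(a)\,\mathbb I\otimes\tau$$
for a channel $\mathcal E$ and a state $\tau$. Whenever $vv^\dagger\preccurlyeq X_1+X_2$ with $X_1,X_2\succcurlyeq0$, Douglas' factorization lemma gives $v=\sqrt{X_1}C_1+\sqrt{X_2}C_2$ with contractions $C_1,C_2$. These two summands are $e$ and $y$.

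(ii) We first build a code for $\mathcal N$ and then use it to carry a simulation protocol.

**Coding.** Put $K=\mu(a)/a$. Consider the least $a'$ such that
$$J_{\mathcal N}\preccurlyeq X+\mathbb I\otimes V,\qquad X,V\succcurlyeq0,\qquad\mathrm{Tr}_{B_i}[X]\preccurlyeq a'\mathbb I,\qquad\mathrm{Tr}[V]\le a'K.$$
By the definition of $\mu(a)$, we have $a'\ge a$. This program is strictly feasible, so duality gives $S$, $\varrho$ and $b$ with
$$0\preccurlyeq S\preccurlyeq\varrho\otimes\mathbb I,\qquad\mathrm{Tr}_{A_o'}[S]\preccurlyeq b\mathbb I,\qquad\mathrm{Tr}[\varrho]+Kb=1,\qquad\mathrm{Tr}[SJ_{\mathcal N}]\ge a.$$
Set $\psi=\varrho/\mathrm{Tr}[\varrho]$, $\beta=b/\mathrm{Tr}[\varrho]$ and $T=\varrho^{-1/2}S\varrho^{-1/2}$, with inverses taken on supports. Then $0\preccurlyeq T\preccurlyeq\mathbb I$ and $\mathrm{Tr}_{A_o'}[\psi T]\preccurlyeq\beta\mathbb I$, and
$$\mathrm{Tr}\big[T\sqrt\psi J_{\mathcal N}\sqrt\psi\big]\ge a(1+K\beta).$$

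Let $n=\max(1,\lfloor K\rfloor)\ge K/2$. Alice and Bob share $n$ copies of $(\sqrt\psi\otimes\mathbb I)|\Gamma\rangle$, and Bob holds the systems $A_o'$. To send $j$, Alice puts her $j$-th system into $\mathcal N$. Bob decodes with the POVM of Lemma 3.1. If $K\ge1$, each message arrives correctly with probability at least $a$. If $K<1$, there is only one message and the same holds. Together with the additional channel, this transmits any of $nM$ messages with probability at least $a$.

**Shared entanglement.** Put $\mu=c_1\mu(a)$. Choose $V$ with $uu^\dagger\preccurlyeq\mathbb I\otimes V$ and $\mathrm{Tr}[V]=\mu$, and let $\sigma=V/\mu$. Alice and Bob share $nM$ copies of $(\mathbb I\otimes\sqrt\sigma)|\Gamma\rangle$.

**Encoding.** The operator $T'=V^{-1/2}uu^\dagger V^{-1/2}$ satisfies $0\preccurlyeq T'\preccurlyeq\mathbb I$ and $\mathrm{Tr}_B[\sigma T']\preccurlyeq(c_0a/\mu)\mathbb I$. Let $\{E_j\}_{j\in[nM]}$ be the corresponding POVM from Lemma 3.1. Alice measures $\{E_j^\top\}$ on $A$ and her shares, and sends $j$ with the code above.

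**Decoding.** Bob outputs the copy whose index he decoded. Keeping only correct transmissions, we get
$$J^{\rm EA}\succcurlyeq a\sum_j\sqrt\sigma\,\mathbb E_{\ne j}[E_j]\sqrt\sigma\succcurlyeq\frac{a\,uu^\dagger}{c_0a+\mu/(nM)}\succcurlyeq\frac{uu^\dagger}{c_0+2c_1/M}.\qquad\square$$

### 3.2 A meta-inequality

**Proposition 3.3.** *Let $vv^\dagger$ be the Choi matrix of $\Pi\circ\mathcal N$ for an NS strategy $\Pi$, and let $M\ge1$. Take either*

*(a) $C=\sqrt{17}\,n$ and $\delta=2^{-n}$, for an integer $n\ge1$; or*

*(b) $C=\lambda\sqrt{1+8(1+2\lambda)^2/M}$ and $\delta>\mathrm e^{-\lambda/2}$, for a real number $\lambda>0$.*

*Then there are a decomposition $v=x+r$ and an EA strategy with $M$ additional messages such that*
$$xx^\dagger\preccurlyeq C^2J^{\rm EA},\qquad\|r\|_0\le\delta.$$

*Proof.* Suppose $x=\sum_i\theta_iu_i$ with $\theta_i>0$, and $u_iu_i^\dagger\preccurlyeq cJ_i^{\rm EA}$ for each $i$. Put $\theta=\sum_i\theta_i$. By Cauchy–Schwarz,
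$$xx^\dagger\preccurlyeq\theta\sum_i\theta_iu_iu_i^\dagger\preccurlyeq c\,\theta^2J^{\rm EA},\tag{1}$$
where $J^{\rm EA}$ uses strategy $i$ with probability $\theta_i/\theta$.

(a) For $1\le i\le n$, write $v=e_i+y_i$ using Lemma 3.2(i) with $a_i=4^{-i}$. Put $e_0=v$ and $y_0=0$. The differences $u_i=y_i-y_{i-1}=e_{i-1}-e_i$ satisfy
$$\|u_i\|_0^2\le9a_i,\qquad\|u_i\|_1^2\le4\mu(a_i).$$
Lemma 3.2(ii) therefore applies with $c_0+2c_1/M\le17$. Since $v=\sum_iu_i+e_n$, the claim follows from (1).

(b) We shrink the remainder in many small steps. Choose an integer $n\ge\lambda$ so large that $\epsilon=\lambda/n$ satisfies $(1-\epsilon+\epsilon^2/2)^n\le\delta^2$. Put $a_i=\frac12(1-\epsilon+\epsilon^2/2)^i$. Starting from $x_0=0$, we construct $x_i$ such that $r_i=v-x_i$ satisfies
$$\|r_i\|_0^2\le2a_i,\qquad\|x_i\|_1\le2i\epsilon\sqrt{\mu(a_i)}.\tag{2}$$

Suppose (2) holds for some $i<n$, and abbreviate $a=a_i$ and $r=r_i$. Write $v=e+y$ as in Lemma 3.2(i), and define
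$$d=r-e=y-x_i,\qquad G=\langle d,d\rangle_A,\qquad Z=2a\mathbb I-\langle r,r\rangle_A\succcurlyeq0,\qquad Y=\langle d,r\rangle_A+Z.$$
Expanding $\langle r-d,r-d\rangle_A\preccurlyeq a\mathbb I$ gives
$$Y+Y^\dagger\succcurlyeq G+Z+a\mathbb I.$$
In particular, $Y$ is invertible. Conjugating this inequality by $X=aY^{-1}$ gives
$$X(G+Z)X^\dagger\preccurlyeq a\big(\mathbb I-(\mathbb I-X)(\mathbb I-X)^\dagger\big).\tag{3}$$
The left side is positive, so $\|\mathbb I-X\|_\infty\le1$. Hence $\|X\|_\infty\le2$ and $\|\mathbb I-\epsilon X\|_\infty\le1$.

Set $u_i=Xd$ and $x_{i+1}=x_i+\epsilon u_i$. Using $X\langle d,r\rangle_A=a\mathbb I-XZ$ and then (3), we obtain
$$\begin{aligned}\langle r_{i+1},r_{i+1}\rangle_A&=(2a-2\epsilon a)\mathbb I-(\mathbb I-\epsilon X)Z(\mathbb I-\epsilon X)^\dagger+\epsilon^2X(G+Z)X^\dagger\\&\preccurlyeq(2a-2\epsilon a+\epsilon^2a)\mathbb I=2a_{i+1}\mathbb I.\end{aligned}$$
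Also, $x_{i+1}=(\mathbb I-\epsilon X)x_i+\epsilon Xy$, so $\|x_{i+1}\|_1\le2(i+1)\epsilon\sqrt{\mu(a_i)}$. Since $\mu(a_i)\le\mu(a_{i+1})$, this proves (2) for $i+1$.

By (3), we have $\|u_i\|_0^2\le a_i$. By (2),
$$\|u_i\|_1\le2\big(\|y\|_1+\|x_i\|_1\big)\le2(1+2\lambda)\sqrt{\mu(a_i)}.$$
Lemma 3.2(ii) thus applies to every $u_i$ with $c=1+8(1+2\lambda)^2/M$. Now use (1) for $x=x_n=\epsilon\sum_iu_i$, where $\theta=\lambda$. $\square$

The meta-inequality transfers to both distance measures. For any pair $(C,\delta)$ in Proposition 3.3, we claim that
$$\sqrt{F^{\rm NS}}\le C\sqrt{F^{\rm EA}}+\delta,\tag{4}$$
$$\mathrm{Success}^{\rm NS}\le\max(1,2C^2)\,\mathrm{Success}^{\rm EA}+2\delta^2.\tag{5}$$

To see this, take an input $(O\otimes\mathbb I)|\Gamma\rangle$ with $\mathrm{Tr}[O^\dagger O]=1$. Let $\omega$, $\omega^{\rm NS}$ and $\omega^{\rm EA}$ be the outputs of the target, of an optimal NS strategy, and of its rounding. The Hilbert–Schmidt norm of $Or$ is at most $\delta$, so
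$$\sqrt{F(\omega,\omega^{\rm NS})}=\|\sqrt\omega\,Ov\|_{S_1}\le\|\sqrt\omega\,Ox\|_{S_1}+\delta\le C\sqrt{F(\omega,\omega^{\rm EA})}+\delta.$$
Choosing the worst input for the rounded strategy gives (4).

For (5), note that one minus the diamond distance is the minimum of $1-\mathrm{Tr}[T\omega]+\mathrm{Tr}[T\widetilde\omega]$ over inputs and tests $0\preccurlyeq T\preccurlyeq\mathbb I$. For every test,
$$\mathrm{Tr}[T\omega^{\rm NS}]\le2C^2\,\mathrm{Tr}[T\omega^{\rm EA}]+2\delta^2.$$
Choosing the worst input and test for the rounded strategy gives (5).

**Corollary 3.4.** *For any channels $\mathcal N$ and $\mathcal W$, let $F=F^{\rm NS}(\mathcal N,\mathcal W)$ and $s=\mathrm{Success}^{\rm NS}(\mathcal N,\mathcal W)$. Then*
$$F^{\rm EA}(\mathcal N,\mathcal W,1)\ge\frac{F}{17\log^2(16/F)},\qquad\mathrm{Success}^{\rm EA}(\mathcal N,\mathcal W,1)\ge\frac{s}{17\log^2(16/s)}.$$

*Proof.* Use case (a) in (4) with $n=\lceil\frac12\log(4/F)\rceil\le\frac12\log(16/F)$. This gives $F^{\rm EA}\ge F/(68n^2)$. The same choice with $s$ in place of $F$, used in (5), gives $\mathrm{Success}^{\rm EA}\ge s/(68n^2)$. $\square$

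**Corollary 3.5.** *With $F$ as above and $\lambda=\lambda(F)$, we have for every $M\ge1$ that*
$$F^{\rm EA}(\mathcal N,\mathcal W,M)\ge\frac{g(F)}{1+8(1+2\lambda)^2/M}.$$
*In particular, for $t>1$, any $M\ge8t(1+2\lambda)^2$ gives fidelity at least $(1-1/t)\,g(F)$.*

*Proof.* Use case (b) in (4) and let $\delta\downarrow\mathrm e^{-\lambda/2}$. For $F<1$, we have $(\sqrt F-\mathrm e^{-\lambda/2})/\lambda=\mathrm e^{-\lambda/2}/2$, which gives the claim. For $F=1$, let the parameter in case (b) tend to zero and use $(1-\mathrm e^{-\lambda/2})/\lambda\to1/2$. $\square$

## 4 Tightness

We now construct channels for which committing to one rate is optimal.

**Proposition 4.1.** *Let $p$ and $q$ be probability distributions on $[L]$, and put $P_t=\sum_{\ell\ge t}p_\ell$ and $Q_t=\sum_{k\le t}q_k$. For every $M\ge1$ and $\varepsilon>0$, there are a classical-quantum channel $\mathcal N$ and a quantum channel $\mathcal W$ such that*
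$$F^{\rm NS}(\mathcal N,\mathcal W)\ge\Big(\sum_\ell\sqrt{p_\ell q_\ell}\Big)^2,$$
*while both $F^{\rm EA}(\mathcal N,\mathcal W,M)$ and $\mathrm{Success}^{\rm EA}(\mathcal N,\mathcal W,M)$ are at most $\max_tP_tQ_t+\varepsilon$.*

**Corollary 4.2.** *For all $F\in(0,1]$, $M\ge1$ and $\varepsilon>0$, there are channels with $F^{\rm NS}(\mathcal N,\mathcal W)\ge F$ for which both EA values with $M$ additional messages are at most $g(F)+\varepsilon$.*

*Proof.* Put $\gamma=g(F)\le1/4$. Consider the following path in the $(P,Q)$ plane. It runs straight from $(1,0)$ to $(\frac12,2\gamma)$, along the hyperbola $PQ=\gamma$ to $(2\gamma,\frac12)$, and then straight to $(0,1)$. The two segments are tangent to the hyperbola, so $PQ\le\gamma$ everywhere on the path. Moreover,
$$\int\sqrt{-\mathrm dP\,\mathrm dQ}=\sqrt\gamma\Big(2+\ln\frac1{4\gamma}\Big)=\sqrt F.$$
Cut the path into $L$ short pieces. Let $p_\ell$ be the decrease of $P$, and $q_\ell$ the increase of $Q$, on piece $\ell$. Cauchy–Schwarz gives $\sum_\ell\sqrt{p_\ell q_\ell}\ge\sqrt F$. For a fine enough subdivision, $\max_tP_tQ_t\le\gamma+\varepsilon/2$. Apply Proposition 4.1. $\square$

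Since $g(F)\le F/(2+\ln(1/F))^2$, the fidelity bound of Corollary 3.4 is optimal up to a constant. The Fuchs–van de Graaf inequality gives $\mathrm{Success}^{\rm NS}\ge1-\sqrt{1-F}\ge F/2$ for the same channels. So the diamond-distance bound is also optimal up to a constant. For $F=1$, the non-signaling simulation is exact.

*Proof of Proposition 4.1.* The construction has two integer parameters $H$ and $D$. We will take $H$ large, and then $D$ much larger.

**The target.** Let
$$A=\bigoplus_{h=1}^HA_h,\quad|A_h|=D^h,\qquad B=\bigoplus_{j=1-H}^{L-1}B_j,\quad|B_j|=D^{j+3H}.$$
Fix a basis of each summand. For a basis label $\alpha$ of $A$, let $h(\alpha)$ be the index of its summand.

A *table* $x$ assigns a basis label $x_k(\alpha)$ of $B_{k-h(\alpha)}$ to every $k\in[L]$ and every $\alpha$. Call $x$ *valid* if all its entries are distinct. For valid $x$, the maps $U_k^x|\alpha\rangle=|x_k(\alpha)\rangle$ are isometries with orthogonal ranges. The channel $\mathcal W$ reads a valid table from an additional classical input and applies the isometry $\sum_k\sqrt{q_k}\,U_k^x$ to $A$.

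The Choi vector of $U_k^x$ is a sum of $H$ vectors. The $h$-th one has squared norm $D^h$ and lies in $A_h'\otimes B_{k-h}$. Hence the Choi matrix $J_k^x$ of $U_k^x$ satisfies
$$J_k^x\preccurlyeq\mathbb I\otimes H\sum_hD^h\,\mathbb I_{B_{k-h}}=:K_k\,\mathbb I\otimes\tau_k,\qquad K_k=H^2D^{k+3H},\tag{6}$$
where $\tau_k$ is a state that does not depend on $x$.

**The resource.** The input of $\mathcal N$ is $z=(z_\ell,s_\ell)_{\ell\in[L]}$, with $z_\ell\in[K_\ell]$ and $s_\ell\in\{\pm1\}$. Its output is the pure state
$$\sum_\ell\sqrt{p_\ell}\,s_\ell\,|\ell,z_\ell\rangle.$$

**A non-signaling strategy.** The box gives Alice a uniformly random $z$. On input $x$, it produces $B$ from $AB_i$ as follows.

- On the span of the vectors $|\ell,z_\ell\rangle$, it applies the isometry $\sum_\ell U_\ell^x\otimes s_\ell\langle\ell,z_\ell|$.
- On the orthogonal complement, it measures $B_i$ in the standard basis. If the first label of the outcome is $\ell$, it applies the channel with Choi matrix $(K_\ell\,\mathbb I\otimes\tau_\ell-J_\ell^x)/(K_\ell-1)$. This is a channel by (6).

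Alice's output is independent of all inputs. On Bob's side, averaging over the signs removes all coherence between different $\ell$. Averaging over $z_\ell$ then leaves the map that measures $\ell$ and prepares $\tau_\ell$. So the box is non-signaling.

When the box is connected through $\mathcal N$, only the first case occurs, and the resulting isometry is $\sum_\ell\sqrt{p_\ell}\,U_\ell^x$. Its inner product with the target isometry is $\sum_\ell\sqrt{p_\ell q_\ell}\,\mathbb I$. This proves the bound on $F^{\rm NS}$.

**A test for entanglement-assisted strategies.** Draw all entries of $x$ independently and uniformly. The table is invalid with probability at most $2L^2/D$. In that case, let Alice act as she would on some fixed valid table. The quantum input is
$$|\phi\rangle=\sum_\alpha\sqrt{\phi_\alpha}\,|\alpha\rangle_R|\alpha\rangle_A,\qquad\phi_\alpha=\frac1{HD^{h(\alpha)}}.$$
For valid $x$, the target output is $|\omega\rangle=\sum_k\sqrt{q_k}\,|\kappa_k\rangle$, where
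$$|\kappa_k\rangle=\sum_\alpha\sqrt{\phi_\alpha}\,|\alpha\rangle_R|x_k(\alpha)\rangle_B.$$

Fix an EA strategy. Let $\rho$ be the state of Bob's share $S$. Alice performs an instrument with outcome $\zeta=(z,m)$. Let $\rho_{x,\zeta}$ be the resulting unnormalized state on $RS$, and let $\Psi_{x,\zeta}\in R\otimes S\otimes S'$ purify it. Then
$$\sum_\zeta\rho_{x,\zeta}=\phi_R\otimes\rho.\tag{7}$$

Dilate Bob's decoder to isometries $V^{(m)}:SB_i\to BG$, and put
$$V_\ell=s_\ell\,V^{(m)}(\,\cdot\otimes|\ell,z_\ell\rangle),\qquad V=\sum_\ell\sqrt{p_\ell}\,V_\ell.$$
These are isometries from $S$ to $BG$. They depend on $\zeta$ but not on $x$, and they satisfy $\sum_\ell V_\ell V_\ell^\dagger\preccurlyeq\mathbb I$.

We regard families of vectors indexed by $(x,\zeta)$ as single vectors, with inner product $\mathbb E_x\sum_\zeta\langle\cdot,\cdot\rangle$. In particular, $\|\Psi\|=1$. Define $\eta_{x,\zeta}=\langle\omega|V\Psi_{x,\zeta}\in G\otimes S'$ for valid $x$, and $\eta_{x,\zeta}=0$ otherwise.

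For each valid $x$, the probability of passing the test $|\omega\rangle\langle\omega|$ is at least the fidelity of the strategy, and at least its diamond-distance success probability. So $\|\eta\|^2$ is at least $1-2L^2/D$ times either quantity, and it suffices to bound $\|\eta\|^2$. With $\xi_{k\ell}=V_\ell^\dagger(\kappa_k\otimes\eta)$, we have
$$\|\eta\|^2=\sum_{k,\ell}\sqrt{q_kp_\ell}\,\langle\xi_{k\ell},\Psi\rangle.\tag{8}$$

**Low rates cannot serve high rates.** For every state $\beta$ on $B$,
$$\mathbb E_x\langle\kappa_k|\phi_R\otimes\beta|\kappa_k\rangle=\sum_h\frac1{H^2D^h}\cdot\frac{\mathrm{Tr}[\beta\,\mathbb I_{B_{k-h}}]}{D^{k-h+3H}}\le\frac1{K_k}.$$
Up to a sign, $V_\ell$ depends only on $(z_\ell,m)$. Group the outcomes $\zeta$ by this pair and apply (7) to each of the $MK_\ell$ groups. For $\ell<k$, this gives
$$|\langle\xi_{k\ell},\Psi\rangle|^2\le\big\|\langle\kappa_k|V_\ell\Psi\big\|^2\le\frac{MK_\ell}{K_k}\le\frac MD.\tag{9}$$

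**Bob cannot tell the target rates apart.** Let $\sigma_k$ be the average over $h\in[H]$ of the maximally mixed states on $B_{k-h}$. Then $\|\sigma_k-\sigma_1\|_{S_1}\le2L/H$. Define
$$\mathsf G_{\ell\ell'}=\big\langle\eta,\mathrm{Tr}_B[\sigma_1V_\ell V_{\ell'}^\dagger]\,\eta\big\rangle,\qquad\text{so that}\qquad\mathrm{Tr}[\mathsf G]\le\|\eta\|^2.$$
We claim that
$$\big|\langle\xi_{k\ell},\xi_{k'\ell'}\rangle-\delta_{kk'}\mathsf G_{\ell\ell'}\big|\le2L/H+O(D^{-1/4}),\tag{10}$$
where the implied constant depends only on $L$, $H$ and $M$.

Indeed, the inner product in (10) equals $\langle\eta,\sum_\alpha\phi_\alpha Y_\alpha\,\eta\rangle$, where
$$Y_\alpha=\langle x_k(\alpha)|V_\ell V_{\ell'}^\dagger|x_{k'}(\alpha)\rangle.$$
For fixed $\zeta$, the $Y_\alpha$ are independent random contractions on $G$. If $k=k'$, the mean of $\sum_\alpha\phi_\alpha Y_\alpha$ is $\mathrm{Tr}_B[\sigma_kV_\ell V_{\ell'}^\dagger]$. If $k\ne k'$, the two labels are independent, and the mean has norm at most $1/D$.

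It remains to bound the fluctuation $\Delta=\sum_\alpha\phi_\alpha(Y_\alpha-\mathbb E_xY_\alpha)$. Although $\eta$ depends on $x$, its marginal $\gamma_{x,\zeta}$ on $G$ is dominated by a state that does not. By (7), for valid $x$,
$$\gamma_{x,\zeta}=\langle\omega|V\rho_{x,\zeta}V^\dagger|\omega\rangle\preccurlyeq\mathrm{Tr}_B[V\rho V^\dagger].$$
The number of outcomes $\zeta$ is $O(D^{L(L+3H)})$. Take $n=2L(L+3H)$. Hölder's inequality and Lemma A.1 give
$$\|\Delta\eta\|^{2n}\le\mathbb E_x\sum_\zeta\mathrm{Tr}\big[\gamma_{x,\zeta}(\Delta^\dagger\Delta)^n\big]\le\sum_\zeta\big\|\mathbb E_x(\Delta^\dagger\Delta)^n\big\|_\infty=O(D^{-n/2}).$$
This proves (10).

**The limit.** Let $H\to\infty$, with $D=D(H)$ growing so fast that all error terms above vanish uniformly over strategies. Take any sequence of strategies. Pass to a subsequence along which $\|\eta\|^2$ converges to some $f$, and along which $\mathsf G$ and the Gram matrix of the vectors $\Psi,\xi_{k\ell}$ converge. The limit is the Gram matrix of vectors, denoted by the same letters, that satisfy
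$$\langle\xi_{k\ell},\xi_{k'\ell'}\rangle=\delta_{kk'}\mathsf G_{\ell\ell'},\qquad\mathrm{Tr}[\mathsf G]\le f,\qquad\langle\xi_{k\ell},\Psi\rangle=0\quad(\ell<k).$$

For each $k$, apply Gram–Schmidt to $\xi_{k1},\dots,\xi_{kL}$. This gives
$$\xi_{k\ell}=\sum_{t\le\ell}c_{\ell t}\,e_{kt},\qquad\sum_{\ell,t}|c_{\ell t}|^2=\mathrm{Tr}[\mathsf G],$$
where the coefficients do not depend on $k$ and the nonzero vectors $e_{kt}$ are orthonormal. We set $c_{\ell t}=0$ when $e_{kt}=0$. The vector $e_{kt}$ lies in the span of $\xi_{k1},\dots,\xi_{kt}$, so it is orthogonal to $\Psi$ when $t<k$. Therefore (8) and Cauchy–Schwarz give
$$\begin{aligned}f^2&\le\Big\|\sum_{k\le t}\sqrt{q_k}\Big(\sum_{\ell\ge t}\sqrt{p_\ell}\,c_{\ell t}\Big)e_{kt}\Big\|^2\\&\le\sum_tQ_tP_t\sum_\ell|c_{\ell t}|^2\le f\,\max_tP_tQ_t.\end{aligned}$$
So $f\le\max_tP_tQ_t$ for every such subsequence. Taking $H$ large enough proves the proposition. $\square$

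## 5 Conclusion

For arbitrary pairs of quantum channels, the non-signaling meta-converse determines the entanglement-assisted value up to a factor that is quadratic in the logarithm of that value. This loss is unavoidable. With a few additional bits, the optimal fidelity guarantee is the explicit function $g$, and it is achieved by a random choice among protocols that first code and then simulate.

We do not know whether $g(F)$ can be achieved with no additional bits. For $F=1$, our results place that guarantee between $1/36$ and $1/4$. The exact curve in diamond distance is also open. Finally, our examples use a quantum input to hide the rate from the receiver, so they do not determine the optimal guarantees for classical or classical-quantum targets.

## References

1. A. Oufkir, O. Fawzi, M. Berta. *Optimality of meta-converse for channel simulation.* arXiv:2410.08140.
2. S. Barman, O. Fawzi. *Algorithmic aspects of optimal channel coding.* arXiv:1508.04095.
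3. O. Fawzi, J. Seif, D. Szilágyi. *Approximation algorithms for classical-quantum channel coding.* ISIT 2019.
4. A. Oufkir, M. Berta. *Quantum channel coding: approximation algorithms and strong converse exponents.* arXiv:2410.21124.
5. *Second-order duality of entanglement-assisted quantum channel coding and simulation.* arXiv:2612.24957.
6. *Quantum channel simulation: exact strong converse exponent and an explicit uniform protocol.* arXiv:2612.39065.
7. *Rényi quantum conditional mutual information.* arXiv:2612.34883, Appendix A.
8. K. Fang, X. Wang, M. Tomamichel, M. Berta. *Quantum channel simulation and the channel's smooth max-information.* arXiv:1807.05354.
9. A. Oufkir, Y. Yao, M. Berta. *Strong converse exponent of channel interconversion.* Preprint, 2025.
10. A. Oufkir, M. Berta. *Channel dichotomies.* arXiv:2610.41858.
11. A. Anshu, R. Jain, N. A. Warsi. *Building blocks for communication over noisy quantum networks.* IEEE Trans. Inf. Theory 65, 2019.
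12. A. Anshu, V. K. Devabathini, R. Jain. *Quantum communication using coherent rejection sampling.* Phys. Rev. Lett. 119, 120506, 2017.
13. J. Bergh, J. Löfström. *Interpolation Spaces: An Introduction.* Springer, 1976, Chapter 3.

## A Deferred proofs

*Proof of Lemma 3.1.* Write $T_j=T_{SP_j}$ and $D_j=T_j-\mathbb E_j[T_j]$. Then
$$\mathbb E_j[D_j]=0,\qquad-\beta\mathbb I\preccurlyeq D_j\preccurlyeq\mathbb I,\qquad D_j\succcurlyeq T_j-\beta\mathbb I.$$
The bounds on the spectrum of $D_j$ give $D_j^2\preccurlyeq(1-\beta)D_j+\beta\mathbb I$. Put $s_j=1+j\beta$ and $w_j=1+(2j-1)\beta$. Then
$$(s_{j-1}\mathbb I-D_j)^2\preccurlyeq(s_{j-1}^2+\beta)\mathbb I-w_jD_j\preccurlyeq s_j^2\mathbb I-w_jT_j.\tag{11}$$

Define
$$R_j=\frac{s_{j-1}\mathbb I-D_j}{s_j},\qquad C_j=R_{j+1}\cdots R_n,\qquad E_j'=\frac{w_j}{s_j^2}\,C_j^\dagger T_jC_j,$$
with $C_n=\mathbb I$. By (11), we have $E_j'\preccurlyeq C_j^\dagger C_j-C_{j-1}^\dagger C_{j-1}$. Summing over $j$ gives $\sum_jE_j'\preccurlyeq\mathbb I$.

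The factors of $C_j$ involve distinct systems $P_i$, and $\mathbb E_i[R_i]=(s_{i-1}/s_i)\mathbb I$. Hence $\mathbb E_{\ne j}[C_j]=(s_j/s_n)\mathbb I$. The map $\mathbb E_{\ne j}$ is unital and completely positive. The Kadison–Schwarz inequality, applied to $\sqrt{T_j}\,C_j$, therefore gives
$$\mathbb E_{\ne j}[E_j']\succcurlyeq\frac{w_j}{s_n^2}\,T_j.$$

Now average this measurement over the $n$ cyclic relabelings of the systems $P_j$ and their outcomes. Since $\frac1n\sum_jw_j=1+n\beta=s_n$, every coefficient becomes $1/(1+n\beta)$. Adding the unused part of the identity to any one outcome completes the POVM. $\square$

**Lemma A.1.** *Let $Y_\alpha$ be independent random contractions, and let $\phi$ be a probability distribution with $\phi_\alpha\le1/D$ for all $\alpha$, where $D\ge1$. Then $\Delta=\sum_\alpha\phi_\alpha(Y_\alpha-\mathbb EY_\alpha)$ satisfies*
$$\big\|\mathbb E(\Delta^\dagger\Delta)^n\big\|_\infty\le(4n)^{2n}D^{-n}.$$

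*Proof.* Expand the product of $2n$ factors. A term in which some index occurs exactly once has mean zero. Group the remaining terms by the partition of the $2n$ positions into blocks of equal indices. There are at most $(2n)^{2n}$ partitions, and each remaining one has at most $n$ blocks. A block of size $b$ contributes total weight at most $\sum_\alpha\phi_\alpha^b\le D^{1-b}$, so each partition contributes weight at most $D^{-n}$. Each product of centered contractions has norm at most $2^{2n}$. $\square$
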